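# Exact and Discounted Co-safe LTL Planning in Random Grid Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact policy iteration for co-safe linear temporal logic (sc-LTL) is motivated by two obstacles: a discounted surrogate can mislead, and the undiscounted Bellman equation can have several solutions. This paper asks whether they occur in grid worlds that were not designed to exhibit them. We keep the usual slip dynamics and place traps independently with small density $p$. Let $\lambda=\pi^2/18$. We show that nonabsorbing recurrent classes disappear once the grid side exceeds $\exp((\lambda+o(1))/p)$. An optimal policy nevertheless reaches its target with probability near one up to distance $\exp\exp((\lambda+o(1))/p)$, and this threshold is sharp. For any fixed discount factor, every discount-optimal policy already fails with probability near one at distance $\exp(p^{-O(1)})$. Between these two distances, discounting incurs the largest possible loss on a typical instance.

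**Index Terms.** Markov decision processes, reachability analysis, discounting, bootstrap percolation.

## I. Introduction

Planning for an sc-LTL task in a Markov decision process (MDP) amounts to maximizing a reachability probability [2]. Learning algorithms often maximize a discounted surrogate instead, and the two objectives can disagree [3], [4]. Xuan and Wang [1] give a model-free policy iteration for the exact objective. It clamps the recurrent classes that make the undiscounted Bellman equation singular. Chang and Bansal [5] analyze Q-learning when such nonterminal structure is absent.

The method of [1] is tested on a slippery grid world whose traps were arranged by hand to make the surrogate misleading. Is the arrangement necessary? One might expect so. The agent never slips backward, so it can avoid an isolated trap with certainty by turning its back on it. This costs a few steps, and a discount factor near one charges little for them.

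This paper answers the question for randomly placed traps. We determine how far an optimal policy can travel, with a sharp constant in a double exponential (Theorem 1). We then show that discount-optimal policies have at most singly exponential range (Theorem 2). The starting observation is that the cells from which traps cannot be surely avoided form the closure of the traps under two-neighbor bootstrap percolation. At the distances of interest, that closure is the whole grid. The main work is therefore to construct a controller whose risk is doubly exponentially small, and to show that no discount-optimal policy can behave like it.

The constant $\lambda$ comes from Holroyd's theorem [6], which builds on Aizenman and Lebowitz [7]. The closest use of these ideas that we know is by Basu, Holroyd, Martin, and Wästlund [8]. They propagate losing positions of a combinatorial game by a bootstrap rule and combine this with a block argument. Our upper bound in Theorem 1 follows that pattern. Their game has no random moves, so the control of small risks does not arise there. Bilaï Biloa and Pierre-Louis [9] study how random traps change optimal navigation policies, using dynamic programming and a central limit approximation. Work on walks among Bernoulli obstacles, such as [10], concerns uncontrolled motion. To our knowledge, neither the threshold nor the separation was known.

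## II. Preliminaries

This section defines the model and states the percolation facts that we use. Write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $B(x,r)=\{y\in\mathbb Z^2:\|y-x\|\le r\}$. Distances refer to $\|\cdot\|$ unless stated otherwise. Paths and components use the four nearest neighbors. *Clusters* are components when diagonal steps are also allowed.

**Definition 1.** Fix $q\in(0,1/2)$ and put $\mu=\min\{q,1-2q\}$. Let $\omega\subseteq\mathbb Z^2$ contain each cell independently with probability $p$. For $L\ge3$, the *random grid world* has:

1. states $S=B(o,2L)$, initial state $o=(0,0)$, and target $z=(L,0)$;
2. traps $(\omega\cap S)\setminus\{z\}$, which are absorbing, as is $z$;
3. actions $\mathcal A=\{\pm e_1,\pm e_2\}$. Action $a$ moves the agent by $a$ with probability $1-2q$, and by each of $\pm a^\perp$ with probability $q$. A move out of $S$ leaves the agent in place.

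The slip rule of [1] has $q=0.1$, and that of FrozenLake has $q=1/3$. With $\tau_z$ the hitting time of $z$, define
$$
V^\pi(x)=\mathbb P^\pi_x(\tau_z<\infty),\qquad V_\gamma^\pi(x)=\mathbb E^\pi_x[\gamma^{\tau_z}\mathbf 1\{\tau_z<\infty\}].
$$
Policies are deterministic and stationary, and may depend on all of $\omega$. The maxima $V^\star$ and $V^\star_\gamma$ are unchanged if randomized, history-dependent controllers are allowed [11]. A policy is *$\gamma$-optimal* if $V_\gamma^\pi(o)=V^\star_\gamma(o)$.

Throughout, $p\to0$ and $L=L(p)$, while $q$ and $\gamma$ are fixed. "With high probability" (whp) refers to $\omega$. Inequalities are asserted for sufficiently small $p$. The constants $c,C>0$ depend only on $q$ and $\gamma$.

**Definition 2.** A *bootstrap round* adds to a set every cell that has at least two neighbors in it. The *closure* $[K]$ is the union of all rounds started from $K$, and $K$ is *closed* if $[K]=K$. A rectangle $R$ is *internally spanned* if $[\omega\cap R]=R$.

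We use the following known facts.

- **(F1)** A finite closed set is a union of rectangles at mutual $\ell^1$-distance at least 3, and its complement is connected. If the set is $[\omega\cap W]$ for a square $W$, these rectangles are internally spanned [7].
- **(F2)** Any two consecutive rows or columns of an internally spanned rectangle meet $\omega$. If its long side is at least $2j+1$, it contains an internally spanned rectangle with long side in $[j,2j+1]$ [6, Lemmas 9 and 10].
- **(F3)** A square of side $n\to\infty$ is internally spanned with probability tending to 1 if $\liminf p\log n>\lambda$, and to 0 if $\limsup p\log n<\lambda$ [6, Theorem 1].
- **(F4)** For finite $K$, let $O(K)$ be the infinite component of $\mathbb Z^2\setminus K$. Each component of $\mathbb Z^2\setminus O(K)$ lies in the bounding box of one cluster of $K$. A path with both ends in $O(K)$ can be rerouted inside $O(K)$, using only its own cells and cells at distance 1 from the clusters it meets. These are standard consequences of the connectedness of the exterior boundary of a cluster [12].

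Set
$$
b=\lceil p^{-1/3}\rceil,\qquad k=\lceil p^{-3}\rceil,\qquad d=\lceil p^{-5}\rceil .
$$
Call a square *dense* if each of its horizontal and vertical segments of $k$ cells meets $\omega$. A square of side $n\le e^{1/p}$ fails to be dense with probability at most $2n^2e^{-pk}=o(1)$. The next observation appears in the proof of [6, Theorem 3].

- **(F5)** Let $W$ be a dense square of side $n$, and let $R\subseteq W$ be a rectangle with long side at least $k$. Then $R\cup(\omega\cap W)$ fills $W$ within $2nk$ rounds.

Indeed, the line of cells next to a filled side of length at least $k$ fills within $k$ rounds.

## III. Motivation

This section explains why bootstrap closure governs the planning problem. Each action rules out exactly one neighbor, which has two consequences.

First, suppose that $K\subseteq S$ is closed. A cell outside $K$ has at most one neighbor in $K$, so some action cannot lead into $K$. Call such an action *safe for $K$*. From a nonabsorbing cell outside $K$, every neighbor in $S\setminus K$ is a possible outcome of some safe action.

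Second, a cell added in round $t$ has two neighbors that were present earlier. Every action leads to one of them with probability at least $\mu$. Hence, if a square $G\subseteq S\setminus\{z\}$ is filled by its own traps within $t$ rounds, then
$$
\mathbb P_x^\pi(\text{trapped before leaving }G)\ge\mu^t\quad\text{for all }\pi\text{ and }x\in G. \tag{1}
$$

**Example 1.** In a large grid, let the traps be $(0,j)$ for $j=-m,-m+2,\dots,m$, with $m$ even. The closure of this *fence* is a solid segment. Let the agent start at $(-1,1)$ with target $(1,1)$. Random safe actions reach the target with probability one. However, any risk-free policy must go around the segment, so its discounted value is at most $\gamma^{2m}$. Going through the gap earns at least $\gamma^2(1-2q)^2$. For large $m$, every discount-optimal policy therefore takes a risk.

The example does not settle the random case. There, long fences are rare, and a policy can avoid them from far away. Conversely, no policy is risk-free in a large random grid, since the traps span all of it.

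## IV. Methodology

We now describe the two constructions behind the results. Their analysis is given in Section V.

### A. A Controller for the Exact Objective

The controller avoids the closure of the *nearby* traps only. Fix $\beta\in(0,\lambda)$ and let $\ell=\lceil e^{\beta/p}\rceil$. For each *anchor* $v\in\ell\mathbb Z^2$, define
$$
W_v=B(v,10\ell),\quad D_v=[\omega\cap W_v],\quad D_v^+=\bigcup_{x\in D_v}B(x,b),\quad O_v=O(D_v^+).
$$
Call $v$ *good* if every cluster of $D_v^+$ has diameter less than $d$.

Next to $D_v$ the safe action is forced, so the agent cannot steer. It therefore travels in $O_v$, using two routines.

- **Hop** from $u\in O_v$ to a neighbor $u'\in O_v$. At each step, command a move toward $u'$ along a coordinate of largest absolute difference. The hop succeeds on reaching $u'$, and fails on reaching distance $b$ from $u$.
- **Recover.** Choose uniformly among the actions safe for $D_v$ until the agent is in $O_v$.

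Neither routine enters $D_v$.

> **Algorithm 1: Travel to $y$ inside $W_v$**
>
> Recover. Then repeat the following until $y$ is reached, where $x$ is the current cell.
>
> 1. If $\|x-y\|\ge6\ell$, give up.
> 2. *Far stage*, when $2d\le\|x-y\|<6\ell$. Choose $x'\in O_v$ with $\|x'-y\|\le\|x-y\|-d$, and a self-avoiding path from $x$ to $x'$ in $O_v\cap B(x,4d)$. Hop along it. If a hop fails, recover and end the stage.
> 3. *Near stage*, when $\|x-y\|<2d$. Choose a self-avoiding path from $x$ to $y$ in $B(x,3d)\setminus D_v$. Try to follow it with safe actions. At the first deviation, recover and end the stage.

### B. A Trap Pattern for the Discounted Objective

We do not know in which direction a $\gamma$-optimal policy travels at a given place, so we use one fence for each direction. Let $h$ be the power of 2 in $[p^{-4},2p^{-4})$, let $H=100h^2$, and fix an integer $m\ge1$.

**Definition 3.** The square $\Lambda=B(x_0,H)$ is a *test square* if $\omega$ contains the four fences
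$$
\{x_0+he+je^\perp:\ j=-m,-m+2,\dots,m\},\qquad e\in\mathcal A,
$$
and every square of side $b$ in $\Lambda$ contains at most 50 other cells of $\omega$.

The second requirement is independent of the first. It fails with probability at most $(2H+1)^2(b^2p)^{51}=O(p)$. Thus
$$
\Pr(\Lambda\text{ is a test square})\ge p^{4m+4}/2. \tag{2}
$$

## V. Asymptotic Analysis

We first determine the range of the exact optimum, and then bound the range of $\gamma$-optimal policies.

### A. Range of the Exact Optimum

The first lemma shows that most anchors are good. Let $P_j$ be the sum, over rectangle shapes with long side $j$, of the probability of being internally spanned.

**Lemma 1.** We have $\Sigma:=\sum_{j<k}j^4P_j=O(p)$. For a given anchor $v$, whp $W_v$ contains no internally spanned rectangle with long side at least $k$, and $v$ is good. Moreover, $\Pr(x\in D_v)=o(1)$ uniformly in $x$.

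*Proof.* We have $P_1=p$, and (F2) gives $P_j\le2j(2jp)^{\lfloor j/2\rfloor}$ for $j\ge2$. Put $j_0=\lfloor1/(10p)\rfloor$. For $2\le j\le2j_0+1$ we have $2jp\le1/2$, so
$$
P_j\le8j^2p\,2^{-\lfloor j/2\rfloor}.
$$
For $2j_0+1<j<k$, (F2) gives $P_j\le2k^3\sum_{i=j_0}^{2j_0+1}P_i\le e^{-c/p}$. Hence $\Sigma=O(p)$.

Whp $W_v$ is dense and, by (F3), not internally spanned. By (F5), it then contains no internally spanned rectangle with long side at least $k$. Consequently $\Pr(x\in D_v)\le o(1)+\sum_{j<k}j^2P_j=o(1)$.

Suppose that all rectangles of $D_v$ have long side less than $k$, but $v$ is not good. Let $n=\lceil1/p\rceil$. Since $n(k+2b+1)<d$, there are $n$ distinct rectangles of $D_v$ with consecutive distances at most $2b+1$. Given one rectangle and the shape of the next, with long sides $j$ and $j'$, the next has at most $(j+j'+4b+2)^2\le(8bjj')^2$ positions. Disjoint rectangles are internally spanned independently. The probability of such a sequence is therefore at most
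$$
|W_v|\,(64b^2\Sigma)^n\le e^{2/p}(Cp^{1/3})^{1/p}=o(1).\qquad\blacksquare
$$

In the next lemma we ignore absorption at $z$, since reaching $z$ early only helps.

**Lemma 2.** Let $v$ be good, $W_v\subseteq S$, and $x,y\in B(v,2\ell)\setminus D_v$. Algorithm 1 takes the agent from $x$ to $y$, avoiding all traps, with probability at least $1-2^{-\ell/d}$.

*Proof.* We use the following drift estimate twice. Let a nonnegative potential $\Phi$ be observed after each stage of a procedure, and set it to 0 on success. Suppose that every stage is of one of two kinds:

- it does not increase $\Phi$ in conditional expectation; or
- it succeeds with conditional probability at least $\rho$, and ends with $\Phi\le K$.

The expected number of stages of the second kind is at most $1/\rho$. Optional stopping and Markov's inequality give
$$
\mathbb P(\Phi\text{ reaches }M\text{ before success})\le(\Phi_0+K/\rho)/M. \tag{3}
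$$

First consider a hop. If $w\neq0$ is the position relative to $u'$ and $\xi$ is the next step, then
$$
\mathbb E|w+\xi|^2=|w|^2-2(1-2q)\|w\|+1 .
$$
Hence $\mathbb E|w+\xi|\le|w|-c$ when $|w|\ge r_0$, for a constant integer $r_0$. Steps are bounded, so $\Phi=e^{\alpha|w|}$ does not increase in expectation there if $\alpha>0$ is a small constant. When $|w|<r_0$, treat the next $2r_0$ steps as one stage, with $\rho=\mu^{2r_0}$ and $K=e^{3\alpha r_0}$. The hop ends almost surely, and by (3) it fails with probability at most $Ce^{-\alpha b}$.

Next we check the geometry. By (F4), the components of $\mathbb Z^2\setminus O_v$ have diameter less than $d$, so every cell is within $d$ of $O_v$. Since the complement of $D_v$ is connected, a recovery ends almost surely and moves the agent by at most $d$.

For a far stage, take a cell at distance $2d$ from $x$ that is $2d$ closer to $y$, and take $x'\in O_v$ within $d$ of it. Rerouting a shortest path by (F4) gives the required path, with at most $81d^2$ cells. For a near stage, (F4) applied to $D_v$ gives a path with at most $49d^2$ cells. No stage moves the agent by more than $6d$. The agent thus stays in $B(v,9\ell)\setminus D_v$, which contains no trap.

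Finally, let $\Phi=2^{\|x-y\|/d}$ at the current cell $x$. In a far stage, some hop fails with probability at most $81d^2Ce^{-\alpha b}\le2^{-7}$. The expected potential is therefore multiplied by at most $\frac12+2^6\cdot2^{-7}=1$. A near stage has $\rho=\mu^{49d^2}$ and $K=2^8$. The algorithm ends almost surely, because a bounded number of stages without mishap reach $y$. By (3), it gives up with probability at most
$$
\bigl(2^{4\ell/d+1}+2^8\mu^{-49d^2}\bigr)2^{-6\ell/d}\le2^{-\ell/d},
$$
since $\ell/d^3\to\infty$. $\blacksquare$

Chaining windows gives the lower bound on $V^\star$.

**Lemma 3.** If $0<\beta<\min\{\lambda,\liminf p\log L\}$, then whp $-\log V^\star(o)\le L\,2^{-\ell/d}$.

*Proof.* Regard the anchors as a copy of $\mathbb Z^2$. Each is bad with probability $\zeta=o(1)$, and anchors congruent modulo 21 have disjoint windows. Counting connected sets, a given anchor lies in a bad cluster of size at least $i$ with probability at most $(C\zeta^{1/441})^i$.

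Let $J=\lfloor L/\ell\rfloor$, which tends to infinity, and consider the segment of anchors from $o$ to $(J\ell,0)$. The bad clusters meeting it have expected total size $o(J)$, so whp their total size is at most $J/10$. The probability that an endpoint lies in the bounding box of a bad cluster is at most $2\sum_{i\ge1}(2i+1)^2(C\zeta^{1/441})^i=o(1)$. By (F4), whp the endpoints are joined by a path $v_0,\dots,v_I$ of good anchors, with $I\le2J$ and all windows inside $S$.

By Lemma 1, whp $o\notin D_{v_0}$ and $z\notin D_{v_I}$. Put $y_0=o$ and $y_I=z$. For the other indices, choose $y_i\in B(v_i,d)\setminus D_{v_i}$.

We claim that $y_i\notin D_{v_{i+1}}$ for $i<I$. Otherwise $y_i$ lies in an internally spanned rectangle of diameter less than $d$. That rectangle is contained in $W_{v_i}$, and hence in $D_{v_i}$, a contradiction.

Lemma 2 now applies to each trip from $y_i$ to $y_{i+1}$ in $W_{v_{i+1}}$. Thus $V^\star(o)\ge(1-2^{-\ell/d})^{2J}$, which gives the bound. $\blacksquare$

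The next lemma turns local risk into global failure, and serves both theorems. Tile the plane by blocks of side $n=n(p)$. For a block $G$, let $G^+$ be the concentric square of side $3n$.

**Lemma 4.** Suppose that $L/n\to\infty$. Let each block $G$ be *marked* on an event determined by $\omega\cap G^+$, of probability at least $1-\zeta$, where $\zeta=o(1)$. Call a marked block *eligible* if $G^+\subseteq B(o,L-1)$. Whp the following holds for all $\pi$ and $\eta\in(0,1)$.

If $\mathbb P^\pi_x(\text{leave }G^+)\le1-\eta$ for every eligible $G$ and every $x\in G$ reachable from $o$ under $\pi$, then
$$
V^\pi(o)\le\exp\bigl(-\eta L/(40n)\bigr).
$$

*Proof.* Let $j=\lfloor L/(2n)\rfloor$. There are at most $4^j$ self-avoiding paths of $j$ blocks from the block of $o$. Among any $i$ blocks, at least $i/9$ have disjoint enlargements. Hence, except with probability $8^j\zeta^{j/18}=o(1)$, each such path contains at least $j/2$ marked blocks, and these are eligible. By loop erasure, every trajectory from $o$ to $z$ then visits at least $j/2$ eligible blocks.

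Start a trial whenever the agent is in an eligible block $G$ and no trial is running. Complete it when the agent leaves $G^+$. A trial covers at most nine blocks, so reaching $z$ requires at least $j/18\ge L/(40n)$ completed trials. Each is completed with conditional probability at most $1-\eta$. $\blacksquare$

As in [1], a bottom strongly connected component (BSCC) is a recurrent class of the chain induced by a policy. Call it *nontrivial* if it is neither a trap nor the target. Such a class exists exactly when the policy's Bellman equation remains singular after the values at the traps and the target are fixed.

**Theorem 1.** The following statements hold.

1. If $\limsup p\log L<\lambda$, then whp $V^\star(o)=1$, and some policy has a nontrivial BSCC.
2. If $\liminf p\log L>\lambda$, then whp no policy has a nontrivial BSCC. Moreover, for each $\epsilon>0$, whp
$$
L\exp\bigl(-e^{(\lambda+\epsilon)/p}\bigr)\le-\log V^\star(o)\le L\exp\bigl(-e^{(\lambda-\epsilon)/p}\bigr). \tag{4}
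$$
3. In probability, $V^\star(o)\to1$ if $\limsup p\log\log L<\lambda$, and $V^\star(o)\to0$ if $\liminf p\log\log L>\lambda$.

*Proof.* For part 1, choose $\beta$ between $\limsup p\log L$ and $\lambda$. Then $S\subseteq W_o$, and $D:=[\omega\cap S]\subseteq D_o$. By Lemma 1, whp $D$ avoids $B(o,2)\cup B(z,2)$. The probability that $D$ has a rectangle with long side at least $L$ is at most
$$
o(1)+(4L+1)^2\sum_{L\le j<k}P_j\le o(1)+25\Sigma=o(1).
$$
So whp the segment from $o$ to $z$ can be rerouted inside $S\setminus D$. Uniformly random actions safe for $D$ then reach $z$ almost surely. Also, $D\cup\{z\}$ is closed and omits $o$. A policy that is safe for this set has a nontrivial BSCC.

For part 2, (F3) gives $[\omega\cap S]=S$ whp. By the argument for (1), every policy is then absorbed with positive probability from every cell. This excludes nontrivial BSCCs. The right inequality in (4) follows from Lemma 3 with $\beta>\lambda-\epsilon$.

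For the left inequality, choose
$$
\lambda<\beta'<\min\{1,\lambda+\epsilon,\liminf p\log L\},\qquad n=\lceil e^{\beta'/p}\rceil .
$$
Mark a block if it is dense and internally spanned, which holds whp. By (F2) and (F5), a marked block fills within $(2k+1)^2+2nk\le3nk$ rounds. By (1), Lemma 4 applies to every policy with $\eta=\mu^{3nk}$. Hence
$$
-\log V^\star(o)\ge L\mu^{3nk}/(40n)\ge L\exp\bigl(-e^{(\lambda+\epsilon)/p}\bigr).
$$

For part 3, pass to a subsequence along which $p\log L$ converges in $[0,\infty]$. If the limit is 0, use part 1. If it is finite and positive, Lemma 3 with a small $\beta$ gives $V^\star(o)\to1$. If it is infinite, use (4). $\blacksquare$

### B. Range of Discount-Optimal Policies

Fix $\gamma\in(0,1)$ and write $U=V^\star_\gamma$. We show that $\log U$ is approximately convex at every scale in a test square, and that this prevents a $\gamma$-optimal policy from avoiding all four fences. The tools are Cramér's exponential tilting and a discrete version of the semiconcavity argument of optimal control [13]. The constants $c,C$ do not depend on $m$, although how small $p$ must be does.

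We begin with the cost of travel in empty space. Define
$$
M_a(\theta)=(1-2q)e^{\theta\cdot a}+2q\cosh(\theta\cdot a^\perp),
$$
$$
\Theta=\{\theta\in\mathbb R^2:\gamma\max_aM_a(\theta)\le1\},\qquad N(w)=\max_{\theta\in\Theta}\theta\cdot w .
$$
The set $\Theta$ is compact, convex, invariant under coordinate reflections, and has 0 in its interior. Hence $N$ is a norm.

Each $M_a$ has a uniformly positive definite Hessian near $\Theta$. So for $\theta,\theta'\in\Theta$, the disc of radius $c|\theta-\theta'|^2$ about their midpoint lies in $\Theta$. For $w\ne0$ the maximizer $\theta(w)$ is therefore unique, and
$$
\theta'\cdot w\le N(w)-c|w|\,|\theta'-\theta(w)|^2\qquad(\theta'\in\Theta).
$$
Subtracting $\theta'\cdot v$ and maximizing over $\theta'$ yields
$$
N(w-v)\le N(w)-\theta(w)\cdot v+C|v|^2/|w|. \tag{5}
$$
Also $|\theta(w)|\ge c$, since $\theta(w)\in\partial\Theta$. By reflection symmetry and uniqueness, for $e\in\mathcal A$,
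$$
w\cdot e\le0\ \Longrightarrow\ \theta(w)\cdot e\le0. \tag{6}
$$

Now let $\Lambda=B(x_0,H)\subseteq B(o,L-1)$ be a test square. Put $\Lambda'=B(x_0,H/2)$ and $O=O(\omega\cap\Lambda)$. Since $b^2\ge cH^{1/12}$, the number of traps in a square of side $r$ in $\Lambda$ is at most
$$
4r+50\lceil r/b\rceil^2\le Cr^{2-1/12}. \tag{7}
$$
Clusters of $\omega\cap\Lambda$ have at most 450 cells. Indeed, a connected part with 451 cells would contain at most 50 nonfence traps, and each of its fence traps would touch one of those.

Suppose that $U>0$ somewhere in $\Lambda'$. Every cell of $\Lambda$ with $U>0$ lies in $O$, because it has a trap-free path to $z\notin\Lambda$. By (F4), any $x,y\in O\cap\Lambda'$ are joined by a trap-free path in $\Lambda$ of length at most $C\|x-y\|$. Consecutive cells on it satisfy $U(u)\ge\gamma\mu U(u')$. Thus $\log U$ is finite and $C$-Lipschitz on $O\cap\Lambda'$. Let $f$ be a $C$-Lipschitz extension of it to $\mathbb Z^2$.

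**Lemma 5.** In this setting, put $\kappa=1/120$. Let $x\in O\cap B(x_0,3h)$, let $1\le s\le h^2$ be an integer, and let $V_\gamma^\pi(x)=U(x)$. There is $w$ with $\|w\|=s$ such that, with positive probability under $\pi$, the agent first reaches distance $s$ from $x$ at $x+w$, and
$$
f(x+v)\ge f(x)+\theta(w)\cdot v-C\bigl(|v|^2/s+s^{1-\kappa}\bigr)\quad\text{for }\|v\|\le s. \tag{8}
$$

*Proof.* We bound the cost of travel first without traps, then with traps, and finally compare it with the cost under $\pi$.

*Step 1.* Let $g\ne0$ be a lattice vector and $\theta=\theta(g)$. The Karush–Kuhn–Tucker conditions give
$$
g=\sum_at_a\nabla\log M_a(\theta),
$$
where $t_a\ge0$, and $t_a=0$ unless $\gamma M_a(\theta)=1$. For these active actions, convexity of $\log M_a$ gives $\theta\cdot\nabla\log M_a(\theta)\ge\log(1/\gamma)$. Hence
$$
t:=\sum_a\lfloor t_a\rfloor\le N(g)/\log(1/\gamma)\le C\|g\|.
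$$

Suppose that $B(u,t+450)$ is trap-free and lies in $\Lambda'$, so that $B(u,t)\subseteq O$. From $u$, play each action $a$ for $\lfloor t_a\rfloor$ steps, and let $\Xi$ be the displacement. The density $\gamma^te^{\theta\cdot\Xi}$ defines a probability measure $\tilde{\mathbb P}$. Under it the steps are independent, with means $\nabla\log M_a(\theta)$. Thus $\tilde{\mathbb E}|\Xi-g|\le4+\sqrt t$, and
$$
U(u)\ge\gamma^t\,\mathbb E\,U(u+\Xi)=\tilde{\mathbb E}\,e^{-\theta\cdot\Xi+f(u+\Xi)} .
$$
Jensen's inequality and the Lipschitz bound give
$$
f(u+g)-f(u)\le N(g)+C\|g\|^{1/2}. \tag{9}
$$

*Step 2.* We claim that, for all $u,y\in B(x_0,H/4)$,
$$
f(y)-f(u)\le N(y-u)+C\|y-u\|^{1-\kappa}. \tag{10}
$$
Let $\delta=\|y-u\|\ge1$, $n=\lceil\delta^{1/60}\rceil$, $r=\lceil\delta^{1/2}\rceil$, and $J=\lceil\delta/n\rceil$. Divide the segment from $u$ to $y$ into $J$ equal pieces, and round the division points to the lattice. Translate them all by one uniformly random vector in $\{1,\dots,r\}^2$.

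By (7), a given translated point is within $Cn$ of a trap with probability at most $Cn^2r^{-1/12}$. So for some translation, (9) applies to all but $CJn^2r^{-1/12}$ pieces. Use the Lipschitz bound on the remaining pieces and at the two ends. The total excess over $N(y-u)$ is at most
$$
C\bigl(r+Jn^{1/2}+Jn^3r^{-1/12}\bigr)\le C\delta^{1-\kappa}.
$$

*Step 3.* Let $X_t$ be the chain under $\pi$ started at $x$, and let $\sigma$ be its first time at distance $s$. For $\theta\in\Theta$, the process $\gamma^te^{\theta\cdot(X_t-x)}$ is a supermartingale up to $\sigma$. Hence
$$
\mathbb E[\gamma^\sigma;\ \sigma<\infty,\ X_\sigma=x+w]\le e^{-N(w)} .
$$
Also $U(x)\le\mathbb E[\gamma^\sigma U(X_\sigma);\sigma<\infty]$, and there are $8s$ cells at distance $s$. One of them, $x+w$, therefore occurs with positive probability and satisfies $U(x)\le8s\,e^{-N(w)}U(x+w)$. In particular $x+w\in O$, and
$$
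f(x+w)\ge f(x)+N(w)-\log(8s).
$$
Apply (10) with $u=x+v$ and $y=x+w$, and then (5), to obtain (8). $\blacksquare$

Apply Lemma 5 with a policy that is optimal from every state and with $s=\lceil t^{1+\kappa}\rceil$. If $x\notin O$, first move it into $O$, which is within distance 450. For every $x\in B(x_0,2h)$ and $1\le t\le h$, we obtain a vector $\theta$ with $|\theta|\ge c$ such that
$$
f(x+v)\ge f(x)+\theta\cdot v-Ct^{1-\kappa^2}\quad\text{for }\|v\|\le t. \tag{11}
$$

The next lemma shows that a single test square makes a $\gamma$-optimal policy unsafe from every reachable cell of a surrounding dense square.

**Lemma 6.** There is $m=m(q,\gamma)$ with the following property. Let $W\subseteq B(o,L-1)$ be a dense square containing a test square. Suppose that $V^\star(o)>0$, that $\pi$ is $\gamma$-optimal, and that $x\in W$ is reachable from $o$ under $\pi$. Then some path in $W$ from $x$ to a trap has positive probability under $\pi$.

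*Proof.* Suppose not. Let $\mathcal R$ be the set of cells reachable from $x$ under $\pi$ without leaving $W$. It contains no trap. Each of its cells has a trap-free path to $o$, and hence to $z$, so $U>0$ on $\mathcal R$. Also $V^\pi_\gamma=U$ on $\mathcal R$, since otherwise switching policy at a reachable cell would improve $V^\pi_\gamma(o)$.

Let $Y=W\setminus\mathcal R$. A cell of $\mathcal R$ has three possible successors, none of them in $Y$. A cell outside $W$ has at most one neighbor in $W$. Hence $Y$ is closed. It contains $\omega\cap W$ and is not all of $W$. By (F1) and (F5), it is a union of separated rectangles with long sides less than $k$.

Fix $e\in\mathcal A$. The fence centered at $x_0+he$ lies in one of these rectangles. Walk from its center toward $x_0$, and let $x_e$ be the first cell outside that rectangle. Then
$$
x_e\in\mathcal R,\qquad\|x_e-x_0-he\|\le k,\qquad x_e+e+je^\perp\in Y\quad(|j|\le m).
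$$
In particular $U(x_e)>0$, so $f$ is defined.

Apply Lemma 5 at $x_e$ with the policy $\pi$ and $s=m$. Until it reaches distance $m$, the agent stays in $\mathcal R$ and cannot enter the displayed segment of $Y$. Thus $w\cdot e\le0$. Define
$$
\Delta(t)=\frac{f(x_e)-f(x_e-te)}{t}.
$$
By (6) and (8), $\Delta(t)\le C(t/m+m^{1-\kappa}/t)$ for $t\le m$. If $t_0$ is the largest power of 2 not exceeding $m^{1-\kappa/2}$, then $\Delta(t_0)\le Cm^{-\kappa/2}$.

Next, add the two instances $v=\pm te$ of (11) at the cell $x_e-te$. For $t\le h/2$, this gives
$$
\Delta(2t)\le\Delta(t)+Ct^{-\kappa^2}.
$$
Summing over $t=t_0,2t_0,\dots,h/2$ yields $\Delta(h)\le Cm^{-\kappa^2/2}$. By the Lipschitz bound,
$$
\frac{f(x_0+he)-f(x_0)}{h}\le Cm^{-\kappa^2/2}+\frac{Ck}{h}\quad\text{for all }e\in\mathcal A. \tag{12}
$$

However, (11) at $x_0$ with $t=h$ shows that the left side of (12) is at least $c-Ch^{-\kappa^2}$ for some $e$. Choose $m$ large and then $p$ small. Since $k/h\to0$, the two bounds contradict each other. $\blacksquare$

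**Theorem 2.** For every $\gamma\in(0,1)$ there is $\nu=\nu(q,\gamma)$ such that, if $L\ge\exp(p^{-\nu})$, then whp every $\gamma$-optimal policy $\pi$ satisfies
$$
V^\pi(o)\le\exp\bigl(-Le^{-p^{-\nu}}\bigr). \tag{13}
$$
Consequently, if $\epsilon>0$ is fixed and
$$
\exp(2p^{-\nu})\le L\le\exp\exp\bigl((\lambda-\epsilon)/p\bigr), \tag{14}
$$
then, in probability,
$$
V^\star(o)\to1\qquad\text{and}\qquad\max_{\pi\ \gamma\text{-optimal}}V^\pi(o)\to0 .
$$

*Proof.* Take $m$ from Lemma 6, and put $n=(2H+1)\lceil p^{-2m-3}\rceil$ and $\nu=4m+23$. Then $n^2=O(p^{-4m-22})$ and $L/n\to\infty$. Mark a block $G$ if $G^+$ is dense and contains a test square. There are at least $p^{-4m-6}$ disjoint candidate squares, so by (2) a block is marked whp.

If $V^\star(o)=0$, (13) is trivial. Otherwise, apply Lemma 6 with $W=G^+$. From each reachable cell of an eligible block, it gives a path to a trap inside $G^+$, which we may take to be self-avoiding. Thus Lemma 4 applies to all $\gamma$-optimal policies with $\eta=\mu^{9n^2}$. Since $\eta/(40n)\ge e^{-p^{-\nu}}$, this proves (13). The last assertion follows from (13) and Theorem 1. $\blacksquare$

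**Remark 1.** The discount factor is fixed before $p\to0$. For a fixed MDP, discount-optimal policies become exactly optimal as $\gamma\to1$ [11]. We have not optimized $\nu$, and we do not prove a matching lower bound on the range of $\gamma$-optimal policies.

## VI. Case Study

We apply the results to the setting of [1], where $q=0.1$, $\gamma=0.95$, and $\varphi=\Diamond(A\wedge\Diamond B)$. In the layout described there, the traps have closure $\{1,2,3\}\times\{0,\dots,4\}$. Only the left column remains, and its only safe action is to push against the wall. That layout is a small instance of the forced, slow motion used in the recovery routine.

Now replace the layout by the random one. Put $A=z$ and $B=o$, make $z$ nonabsorbing, and let $L$ satisfy (14). The maximal satisfaction probability is the product of the reachability values of the outward and return trips. The route in Lemma 3 can be followed in either direction, so this product tends to one.

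The discounted value of a policy on the product MDP also factors over the two trips. When the optimum is positive, any maximizer must therefore be $\gamma$-optimal on the outward trip. By Theorem 2, its satisfaction probability tends to zero.

Thus, under the hypotheses of [1, Theorem 1], exact policy iteration gains $1-o(1)$ in satisfaction probability over the discounted optimum. This compares objectives and is not a sample complexity bound. Indeed, condition (PE2) of [1] requires a clamp threshold below $\gamma^L$ here. The results are also asymptotic. Bootstrap thresholds converge very slowly [6], so $\lambda$ should not be read as a numerical prediction for small grids.

## VII. Conclusion

This paper examined the two obstacles to sc-LTL planning in slippery grid worlds with random traps. Nontrivial recurrent classes vanish at a singly exponential size, while the exact optimum remains reliable up to a doubly exponential distance. Both thresholds are governed by $\pi^2/18$. Every fixed discount factor limits the range to a single exponential, so a grid world need not be designed for the discounted surrogate to fail on it.
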